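# Fraud Detection and Deterrence in Electronic Voting Machines: A Direct Proof of the Equilibrium Payoffs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the game of Vora and Kulkarni in which an *adversary* rewrites the votes in a voting machine and a *detector* tests them with false-alarm probability at most $\gamma$. Let $p\in(0,1)$ be the adversary's chance of winning honestly. Their main theorem shows that its winning probability is $\max\{1-\gamma/p,0\}$ in every equilibrium that leaves honest victories untouched. We prove this by a cycle of three elementary inequalities, with no constant-sum reduction and no minimax theorem. The same cycle gives the missed-detection probability and the minimax property under the convention of the original proof that only winning records are output. This convention holds automatically in equilibrium if $\gamma<p$, and cannot be dropped in general. We also derive the deterrence threshold, the asymptotics for i.i.d. votes and the extension to several types of adversary.**

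## I. Introduction

An auditor of an electronic voting machine (EVM) sees the stored votes, but not the votes that were cast. If a cheating candidate can overwrite the memory at no cost, then a forged victory can look exactly like an honest one. How often does the cheat succeed when the auditor may only rarely annul an honest election?

Vora and Kulkarni [1] answered this question with a game between a detector and an adversary. Their main result [1, Theorem 3.2] gives the payoffs in all equilibria where the adversary leaves honest victories alone. Its proof derives an identity between the winning, missed-detection and false-alarm probabilities, and determines when the false-alarm constraint binds. It then passes to a constant-sum game, invokes the minimax theorem, and reads off the payoffs from an equilibrium constructed earlier.

Our proof uses none of these steps. Let $b$ be the average and $m$ the maximum of the detector's acceptance probability on the winning set, and let $f=\max\{1-\gamma/p,0\}$. In any such equilibrium,
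$$f\le b\le m\le f.$$
The first inequality is the false-alarm constraint. The second says that an average is at most a maximum. The third holds because the detector could ignore the votes and toss a coin. This determines the payoffs, and the minimax property follows from them.

The proof in [1] assumes, without loss of optimality for the adversary, that only winning records are output. We prove every conclusion of the theorem under this convention. We also show that the winning probability never needs it, and that the missed-detection probability does not need it when $\gamma<p$. Two examples show that the remaining assertions are false without it.

The closest earlier work is [1], which contains the only other proof we know. The equilibrium strategies below are taken from it, and the maximum $m$ appears in its treatment of multiple types. The underlying ideas are older. Dritsoula, Loiseau and Musacchio [2] show that an attacker in a classification game imitates normal behavior on a set of profitable observations. El-Yaniv and Nisenson [3] observe that constant randomized rejection is the right defense against an unconstrained attacker. Auxiliary zero-sum games at a fixed false-alarm level are standard for inspection games; see Avenhaus, von Stengel and Zamir [4]. Our contribution is the direct argument for an arbitrary equilibrium.

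Section II states the game, and Section III contains the whole proof of the main theorem. Sections IV and V treat large electorates and multiple types. Section VI concludes.

## II. Problem Formulation

### A. Notation

A *record* is an element of $\mathcal C^n$, where $n$ is the number of voters and $\mathcal C=\{0,\dots,q-1\}$ is the set of candidates. The true record $X$ has an arbitrary law $P_X$. The adversary's *winning set* is $\mathcal W\subseteq\mathcal C^n$, and $p=\mathbb P(X\in\mathcal W)$ satisfies $0<p<1$. We write $\mathbf 1$ for indicators and "a.s." for "with probability one".

Fix $\gamma\in[0,1]$, and for $s>0$ let $f(s)=\max\{1-\gamma/s,0\}$. Then for $c\in[0,1]$,
$$s(1-c)\le\gamma\iff c\ge f(s).\tag{1}$$

### B. The EVM manipulation game

The adversary chooses the conditional law $Q$ of the stored record $Y$ given $X$. The detector chooses a *test* $a:\mathcal C^n\to[0,1]$ and accepts the election with probability $a(Y)$. In the notation of [1], $Q=Q_{Y|X}$ and $a(y)=Q_{Z|Y}(H_0|y)$. The probabilities of false alarm, missed detection and winning are
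$$P_F=\mathbb E[(1-a(Y))\mathbf 1_{Y=X}],\qquad P_M=\mathbb E[a(Y)\mathbf 1_{Y\ne X}],\qquad P_W=\mathbb E[a(Y)\mathbf 1_{Y\in\mathcal W}].$$
A test is *feasible* against $Q$ if $P_F\le\gamma$. As in the proofs of [1], the detector may deviate only to feasible tests.

**Definition 2.1:** A pair $(Q,a)$ is a *Nash equilibrium* if $Q$ maximizes $P_W$ against $a$, and $a$ minimizes $P_M$ among the tests feasible against $Q$.

Following [1], let
$$\mathcal Q_A=\{Q: Q(x|x)=1\ \ \forall x\in\mathcal W\},\qquad \mathcal Q_D=\{a:\mathbb E[(1-a(X))\mathbf 1_{X\in\mathcal W}]\le\gamma\}.$$

## III. Nash Equilibrium of the Game

We first show that equilibria exist, and then prove the main theorem. Neither proof uses the other.

For $\mathcal S\subseteq\mathcal W$ of positive probability, let $Q^{\mathcal S}$ keep $X$ when $X\in\mathcal S$, and otherwise replace it by a fresh sample from $P_X(\cdot\,|\,\mathcal S)$.

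**Theorem 3.1** (cf. [1, Theorem 3.1])**:** Let $\mathcal S\subseteq\mathcal W$ have probability $s>0$. Let $a^*$ be a test that equals $f(s)$ on $\mathcal S$ and is at most $f(s)$ on $\mathcal W\setminus\mathcal S$. Then $(Q^{\mathcal S},a^*)$ is a Nash equilibrium, with
$$P_F=\min\{\gamma,s\},\qquad P_M=(1-s)f(s),\qquad P_W=f(s).$$

*Proof:* Under $Q^{\mathcal S}$, the record $Y$ has law $P_X(\cdot\,|\,\mathcal S)$ whether or not it was manipulated. So any test $a$, with $c=\mathbb E[a(Y)]$, has $P_F=s(1-c)$, $P_M=(1-s)c$ and $P_W=c$. By (1), the least feasible $c$ is $f(s)$, and $a^*$ attains it. Against $a^*$, no strategy wins with probability above $\max_{\mathcal W}a^*=f(s)$. ∎

**Theorem 3.2** (main theorem; cf. [1, Theorem 3.2])**:** Let $(Q,a)$ be a Nash equilibrium with $Q\in\mathcal Q_A$, and write $f=f(p)$.

1. The winning probability is $P_W=f$.
2. If $\gamma<p$, then $Y\in\mathcal W$ a.s.
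3. Whenever $Y\in\mathcal W$ a.s., we have $P_M=(1-p)f$. Moreover, once the unused values of $a$ outside $\mathcal W$ are set to zero, the pair is a saddle point of
$$\min_{a'\in\mathcal Q_D}\ \max_{Q'\in\mathcal Q_A}P_M(Q',a').\tag{2}$$

The same holds if the adversary may deviate only within $\mathcal Q_A$.

*Proof:* Let $b=\mathbb E[a(X)\mid X\in\mathcal W]$ and $m=\max_{\mathcal W}a$. When $X\notin\mathcal W$, the adversary may write any record, and the best record wins with probability $m$. Since $Q$ is a best response,
$$a(Y)\mathbf 1_{Y\in\mathcal W}=m\quad\text{a.s. on }\{X\notin\mathcal W\}.\tag{3}$$
We claim that
$$f\le b\le m\le f.\tag{4}$$

The first inequality follows from (1), because $p(1-b)\le P_F\le\gamma$. The second is immediate. For the third, we may assume $m>0$. Then (3) gives $Y\in\mathcal W$ a.s., so manipulation occurs exactly when $X\notin\mathcal W$, and $P_M=(1-p)m$. Against $Q$, the constant test $f$ has $P_F=p(1-f)\le\gamma$ and $P_M=(1-p)f$. Since $a$ is a best response, $m\le f$.

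Thus $b=m=f$, and $P_W=pb+(1-p)m=f$. If $\gamma<p$, then $m=f>0$, so $Y\in\mathcal W$ a.s.

Finally, suppose that $Y\in\mathcal W$ a.s. Then (3) gives $P_M=(1-p)f$. Against $Q$, the feasible tests are exactly those in $\mathcal Q_D$, so $a$, and hence $a\mathbf 1_{\mathcal W}$, minimizes $P_M$ over $\mathcal Q_D$. Against $a\mathbf 1_{\mathcal W}\le f$, every strategy in $\mathcal Q_A$ has $P_M\le(1-p)f$, since it manipulates with probability at most $1-p$. ∎

Theorem 3.1 with $\mathcal S=\mathcal W$ supplies an equilibrium to which part 3 applies, so (2) has value $(1-p)f$ for every $\gamma$. Under the convention of [1] that all strategies output only winning records, the hypothesis of part 3 always holds and the values of $a$ outside $\mathcal W$ play no role. Parts 1 and 3 are then exactly [1, Theorem 3.2].

### A. Why the qualifications are needed

The statements printed in [1] omit some of the qualifications above. None of them can be removed. In the first two examples, $X$ is uniform on $\{0,1,2,3\}$ and $\mathcal W=\{0\}$.

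*Outputs outside $\mathcal W$.* Let $\gamma=p=1/4$. Let $Q$ send $0,1$ to $0$ and $2,3$ to $2$. Every test has $P_F+P_M=1/2$, so $a=(0,1,1,1)$, which has $P_F=\gamma$, is a best response. No strategy can win against $a$. This is therefore an equilibrium with $Q\in\mathcal Q_A$, but $P_M=1/4$ while $(1-p)f=0$.

*Values of the test outside $\mathcal W$.* Let $\gamma=1/8$. By Theorem 3.1, $Q^{\mathcal W}$ and $a=(1/2,1,1,1)$ form an equilibrium. Cyclically permuting the losing records gives $P_M=3/4$ against $a$, whereas (2) has value $3/8$. So $a$ itself does not solve (2).

*The conditions in Theorem 3.1.* If $a^*(y)>f(s)$ for some $y\in\mathcal W\setminus\mathcal S$, the adversary gains by always writing $y$. Also $P_F\le s$, so $P_F=\gamma$ is impossible when $\gamma>s$.

*The range of $p$.* At $p=0$ the formula for $f$ is undefined. At $p=1$, honesty and the test $a\equiv1$ form an equilibrium with $P_W=1$ for every $\gamma$.

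### B. Deterrence by the choice of $\gamma$

Comparison with a constant test also gives the threshold of [1, Lemma 3.3], even without the restriction to $\mathcal Q_A$.

**Corollary 3.3:** The largest value of $P_W$ over all Nash equilibria is $f(p)$. Hence every equilibrium has $P_W\le p$ if and only if $\gamma\ge p(1-p)$.

*Proof:* Let $(Q,a)$ be an equilibrium and $m=\max_{\mathcal W}a$. An unrestricted best response has $a(Y)\mathbf 1_{Y\in\mathcal W}=m$ a.s., so $P_W=m$. If $m>0$, then $Y\in\mathcal W$ a.s., and so $h=\mathbb P(Y=X)\le p<1$. The constant test $f(p)$ is then feasible, which gives $(1-h)m\le(1-h)f(p)$. Theorem 3.1 shows that $f(p)$ is attained. The last assertion is (1) with $s=c=p$. ∎

## IV. Asymptotics

Let the votes be i.i.d. with a law $P$ of full support on $q\ge2$ candidates. Let $\Gamma$ be the set of distributions $\nu$ on $\mathcal C$ with $\nu(0)\ge\nu(i)$ for all $i$. Let $\mathcal W^n$ consist of the records whose empirical distribution is in $\Gamma$, and let $p_n$ be its probability. We say that $u_n$ has *rate* $R$ if $-\frac1n\log u_n\to R$.

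In this section only, we use Sanov's theorem [5, Section 2.1.1]: if a nonempty set of distributions lies in the closure of its interior in the simplex, then the probability that the empirical distribution belongs to it has rate equal to the infimum of the relative entropy $D(\nu\|P)$ over that set. Both $\Gamma$ and its complement qualify. So $p_n$ and $1-p_n$ have the respective rates
$$D_0=\inf_{\nu\in\Gamma}D(\nu\|P),\qquad D_1=\inf_{\nu\notin\Gamma}D(\nu\|P).$$

**Theorem 4.1:** Let $\gamma_n=e^{-n\alpha}$ with $\alpha>0$, and take the equilibria of Theorem 3.1 with $\mathcal S=\mathcal W^n$. Then $P_F$ has rate $\max\{\alpha,D_0\}$.

1. Suppose that $P(0)<P(i)$ for some $i$. If $\alpha<D_0$, then $P_M=P_W=0$ for all large $n$. If $\alpha>D_0$, then both tend to $1$; the rate of $1-P_W$ is $\alpha-D_0$, and that of $1-P_M$ is $\min\{D_0,\alpha-D_0\}$.
2. Suppose that $P(0)>P(i)$ for all $i\ne0$. Then $1-P_W$ has rate $\alpha$, and $P_M$ has rate $D_1$.

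*Proof:* We have $P_F=\min\{\gamma_n,p_n\}$, and $r_n=\gamma_n/p_n$ has rate $\alpha-D_0$. If $\alpha<D_0$, then eventually $r_n\ge1$, so both payoffs vanish. If $\alpha>D_0$, then $r_n\to0$, and eventually
$$1-P_W=r_n,\qquad P_M=(1-p_n)(1-r_n),\qquad \max\{p_n,r_n\}\le1-P_M\le p_n+r_n.$$
The claims follow, since $D_0>0$ in case 1 and $D_0=0$ in case 2. ∎

These are the limits found in [1, Theorem 4.2]. The maximum and the minimum above correct two of the rates stated there.

## V. Adversary with Multiple Types

Now the adversary privately knows a type $\theta\in\{1,\dots,K\}$, independent of $X$, with $\mathbb P(\theta=i)=\mu_i>0$. The winning sets $\mathcal W_i$ are disjoint and have probabilities $p_i\in(0,1)$. Winning requires $Y\in\mathcal W_\theta$. The linear program of [1] is
$$V=\min_{c\in[0,1]^K}L(c)\quad\text{s.t.}\quad\sum_i\mu_ip_i(1-c_i)\le\gamma,\qquad\text{where } L(c)=\sum_i\mu_i(1-p_i)c_i.\tag{5}$$

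For a test $a$, let $b_i=\mathbb E[a(X)\mid X\in\mathcal W_i]$ and $m_i=\max_{\mathcal W_i}a$. The set $\mathcal Q_A$ now requires each type to keep its own winning records, and $\mathcal Q_D$ consists of the tests whose vector $b$ is feasible in (5). As in [1, Definition 5.1], an equilibrium is a pair of mutual best responses in $\mathcal Q_A\times\mathcal Q_D$.

**Theorem 5.1** (cf. [1, Theorems 5.1 and 5.2])**:** Let $c^*$ solve (5), and let $a^*$ be a test equal to $c_i^*$ on each $\mathcal W_i$.

1. The strategies $Q^{\mathcal W_i}$ and the test $a^*$ form an equilibrium, with $P_M=V$ and $P_W=\sum_i\mu_ic_i^*$.
2. In every equilibrium with $Y\in\mathcal W_\theta$ a.s., the vector $b$ solves (5) and $P_M=V$. The equilibrium is a saddle point of $P_M$ when the adversary ranges over the strategies in $\mathcal Q_A$ with $Y\in\mathcal W_\theta$ a.s.

The restriction in part 2 is the one adopted in the proof of [1, Theorem 5.2].

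*Proof:* Against the strategies $Q^{\mathcal W_i}$, any test in $\mathcal Q_D$ has $P_M=L(b)\ge V$, with equality for $a^*$. Against $a^*$, type $i$ wins with probability $c_i^*$ and can do no better. This proves part 1.

In part 2, applying (3) to each type gives $P_M=L(m)$. Deviating to $a^*$ would give $P_M=V$. Since $b$ is feasible and $b\le m$ coordinatewise,
$$V\le L(b)\le L(m)\le V.$$
Against the equilibrium test, every strategy in the stated range has $P_M\le L(m)=V$. The detector's saddle inequality is its equilibrium condition. ∎

## VI. Conclusion

The equilibrium payoffs of the EVM manipulation game are determined by two deviations: the adversary can write the winning record most likely to be accepted, and the detector can toss a coin. Together with the false-alarm constraint, these give the cycle (4). The minimax property follows from that cycle, and the same two deviations give the deterrence threshold and the extension to multiple types.
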